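\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand\J{{\mathcal J}}
\newcommand\df{\mathrm{df}}

\title{Limits of Design Adaptation for Penalty-Induced Bayesian Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty-induced spline posterior of Lim, Pyeon, and Jeong contracts at the classical minimax rate, up to a logarithmic factor, under an eigenvalue condition on the design. We ask how far this rate can be improved when the design makes the problem easier. We first give a formula, exact up to constants, for the in-sample minimax risk over an anisotropic H\"older ball at an arbitrary design. For isotropic smoothness between two and the spline order, we then find the best exponent that the penalty-induced posterior can guarantee over the designs with a given minimax risk. This covers all risk levels in dimension at most three, and the levels compatible with the eigenvalue condition in higher dimensions. The lower bound holds for every hyperprior that uses polynomially many basis functions, and a modified hyperprior attains it up to logarithmic factors. The roughness penalty can improve on the g-prior by a power of the sample size, yet it falls short of the minimax risk by another power. Finally, we construct a mixture of g-priors that attains the minimax risk at every design, up to a constant factor and an additive term $(\log\log n)/n$, while adapting to anisotropic smoothness between one and the spline order.
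\end{abstract}

\section{Introduction}

We study the regression model
\begin{align}\label{eqn:model}
y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{\rm iid}{\sim}\text{N}(0,\sigma^2),\qquad i=1,\dots,n,
\end{align}
with arbitrary fixed design points $x_i\in[0,1]^p$, which may coincide. Accuracy is measured by the empirical $L_2$-norm $\|\cdot\|_n$. A standard Bayesian approach expands $f$ in tensor-product B-splines and places a prior on the numbers of equally spaced knots \citep{dejonge,shen}. \citet{lim} refine this approach by taking the prior precision to be a convex combination of a second-order difference penalty and the precision of a g-prior. They obtain the contraction rate $((\log n)/n)^{\bar\alpha/(2\bar\alpha+p)}$, where $\bar\alpha$ is the harmonic mean of the smoothness indices. Their Assumption (A3) requires the smallest eigenvalues of the relevant Gram matrices to be at most polynomially small.

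This rate is nearly optimal for regular designs. However, (A3) also admits very uneven designs, at which much faster estimation is possible. Since the prior depends on the design, and since a roughness penalty smooths less where observations are dense, one may hope that the posterior exploits such designs automatically. In this study, we determine to what extent it can.

The answer has three parts. First, we show that the minimax squared risk $R_n$ at any design is, up to constants, an average of $n$ explicit local quantities (Theorem~\ref{thm:minimax}). Second, for isotropic smoothness $\alpha$ between $2$ and the spline order, put
\begin{align}\label{eqn:frontier}
\omega=\frac{p}{2\alpha+p},\qquad \gamma=\frac{2\alpha+p-4}{2\alpha},\qquad
t(\delta)=\min\left\{\omega,\ \frac{\delta+\gamma\omega}{1+\omega+\gamma\omega}\right\}.
\end{align}
The classical squared rate is $n^{\omega-1}$. Over the designs with $R_n\lesssim n^{\delta-1}$, the best squared rate that the penalty-induced posterior can guarantee is $n^{t(\delta)-1}$, up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}). We prove this for $0\le\delta\le\omega$ if $p\le3$, and for $\omega^2\le\delta\le\omega$ if $p\ge4$. The lower bound allows any hyperprior, or any data-driven tuning, with polynomially many basis functions. The upper bound uses a hyperprior that differs from the original one. Since $t(\delta)>\delta$ for every $\delta<\omega$, a power of $n$ is lost. Third, we remove this loss by exploring bases that follow the design (Theorem~\ref{thm:adapt}).

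Several lines of work are close to ours. Gaussian process posteriors adapt, up to logarithmic factors, to designs on a manifold \citep{yang} and on a set of low Minkowski dimension \citep{tang}. Near-minimax rates are also available for triangulation splines on irregular planar domains \citep{pyeon}. These results summarize the design by a single dimension, whereas Theorem~\ref{thm:adapt} compares the posterior with the minimax risk of the design at hand. \citet{neykov} characterizes minimax risks over bounded convex sets implicitly, through local entropy, and Theorem~\ref{thm:minimax} gives an explicit answer for H\"older balls. The local bias--variance balance in our formula appears in the univariate work of \citet{gaiffas} and \citet{schmidt}. Piecewise polynomial approximation relative to arbitrary measures goes back to \citet{birman}; see \citet{kess} for the resulting asymptotic orders. Lower bounds for contraction rates are developed by \citet{castillo} and \citet{rousseau}, and upper bounds for Bayesian penalized splines by \citet{bach}. We are not aware of an earlier determination of the cost of an uneven design for a spline posterior.

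Section~\ref{sec:pi} describes the penalty-induced prior at an arbitrary design. Section~\ref{sec:method} gives the minimax risk and builds a prior from it. Section~\ref{sec:theory} states the lower and upper bounds on contraction rates, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\subsection{Notation}

We write $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$ for functions and $\|\cdot\|$ for the Euclidean norm. The true parameters are $f_0$ and $\sigma_0^2$, with expectation $\mathbb E_0$. The vectors of values of $f$, $f_0$, and $g$ at the design points are $F$, $F_0$, and $G$. The number of indices $i$ with $x_i\in A$ is $N(A)$. The spline order $l\ge4$ is the same in all coordinates. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on fixed quantities such as $p$, $l$, $L$, $\sigma_0$, and the constants in the priors. They do not depend on $n$, the design, $f_0$, or the hyperparameters $\eta$ introduced below.

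\section{Penalty-Induced Splines at Arbitrary Designs}\label{sec:pi}

Divide the $m$th coordinate into $K_m$ equal intervals, and continue the knots with the same spacing beyond $[0,1]$, as is usual for P-splines \citep{eilers}. This gives $J_m=K_m+l-1$ B-splines. Let $\J=(J_1,\dots,J_p)$ and $J=\prod_mJ_m$, and let $B_\J$ be the $n\times J$ tensor-product basis matrix. For a coefficient array $\theta$, the penalty $\theta^TP_\J\theta$ is the sum of the squared second differences of $\theta$ along all coordinate directions.

Let $\tilde B_\J$ be $B_\J$ with its first column deleted and the others centered, and let $\tilde P_\J$ be $P_\J$ without its first row and column. With $\tilde\theta=(\theta_j-\theta_1)_{j\ge2}$, we have $B_\J\theta=\theta_01_n+\tilde B_\J\tilde\theta$ for a scalar $\theta_0$, and $\theta^TP_\J\theta=\tilde\theta^T\tilde P_\J\tilde\theta$. The prior of \citet{lim} is
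\begin{align}\label{eqn:prior}
\begin{split}
\sigma^2&\sim\text{IG}(a_\sigma,b_\sigma),\qquad \theta_0\mid\sigma^2\sim\text{N}(0,\sigma^2\kappa^2),\\
\tilde\theta\mid\eta,\sigma^2&\sim\text{N}\big(0,\ \sigma^2(\beta\tilde P_\J+\zeta n^{-1}\tilde B_\J^T\tilde B_\J)^{+}\big),
\end{split}
\end{align}
where $\eta=(\J,\beta,\zeta)$. In terms of their weight $\tau$ and dispersion $\lambda$, we have $\beta=(1-\tau)/\lambda\ge0$ and $\zeta=\tau/\lambda>0$. The case $\beta=0$ is the g-prior. We use the pseudo-inverse so that no rank condition is needed. Null vectors of the precision matrix vanish at the design points and do not affect $F$.

Write $\sigma^2\Sigma_\eta$ for the prior covariance of $F$, and define the smoother matrix and its degrees of freedom by
\[
H_\eta=\Sigma_\eta(I_n+\Sigma_\eta)^{-1},\qquad \df(\eta)=\operatorname{tr}H_\eta.
\]
The original hyperprior charges a model about $J\log J$ and requires $B_\J$ to have full rank. At an uneven design, $J$ can be far larger than the number of parameters that are actually fitted. For our upper bound we therefore charge the degrees of freedom instead:
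\begin{align}\label{eqn:hyper}
d\Pi(\eta)\propto n^{-\df(\eta)}\,1\{\df(\eta)\le n/\log n\}\,d\Pi_0(\eta).
\end{align}
Under $\Pi_0$, each $K_m$ is uniform on $\{1,\dots,n\}$, while $\log\beta$ and $\log\zeta$ are uniform on $[-(p+2)\log n,(p+2)\log n]$, all independently.

\section{Proposed Method}\label{sec:method}

\subsection{The Minimax Risk at a Given Design}

For $\alpha\in[1,l]^p$, put $d_\alpha(u,z)=\max_m|u_m-z_m|^{\alpha_m}$. The H\"older ball $\mathcal H^\alpha(L)$ consists of the functions on $[0,1]^p$ with $\|f\|_\infty\le L$ that have the following property. For every $z\in[0,1]^p$ there is a polynomial $T_z$, spanned by the monomials $(u-z)^k$ with $\sum_mk_m/\alpha_m<1$, such that
\begin{align}\label{eqn:taylor}
|f(u)-T_z(u)|\le L\,d_\alpha(u,z),\qquad u\in[0,1]^p.
\end{align}
If all $\alpha_m$ are equal, we also write $\alpha$ for their common value. This isotropic case gives the usual H\"older ball, up to a constant in the radius. The minimax risk at the design $x_1,\dots,x_n$ is
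\[
R_n(\alpha)=\inf_{\hat f}\sup_{f_0\in\mathcal H^\alpha(L)}\mathbb E_0\|\hat f-f_0\|_n^2.
\]
At each design point, we balance the squared bias against the variance of a local average:
\begin{align}\label{eqn:D}
s_i=\min\big\{s>0:\ s^2\,\#\{j:d_\alpha(x_i,x_j)\le s\}\ge1\big\},\qquad D_n(\alpha)=\sum_{i=1}^ns_i^2.
\end{align}
The minimum exists by right-continuity, and $n^{-1/2}\le s_i\le1$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
For every $n$, every design, and every $\alpha\in[1,l]^p$, we have $R_n(\alpha)\asymp D_n(\alpha)/n$. The constants depend only on $p$, $l$, $L$, and $\sigma_0$.
\end{theorem}

No local design matrix is required to be well conditioned, even when the smoothness exceeds one. Lemma~\ref{lmm:cover}(ii) below gives $D_n(\alpha)\lesssim n^{p/(2\bar\alpha+p)}$ at every design. In the isotropic case it gives $D_n(\alpha)\lesssim n^{d/(2\alpha+d)}$ at a \emph{$d$-dimensional design}, by which we mean one that is covered by $Ch^{-d}$ cubes of side $h$ for every $h\in(0,1]$, where $d>0$.

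\subsection{Construction of the Prior Distribution}\label{sec:construct}

Fix $\alpha$ and visit the design points in nondecreasing order of $s_i$. Accept $x_i$ as a \emph{center} if $d_\alpha(x_i,z)>4^ls_i$ for every center $z$ accepted earlier. Let $Z_\alpha$ be the set of centers. Choose a nonnegative partition of unity $\{\varphi_z\}_{z\in Z_\alpha}$ such that $\varphi_z(u)=0$ unless $d_\alpha(u,z)\le2\min_{z'\in Z_\alpha}d_\alpha(u,z')$. The indicators of the Voronoi cells are one choice. Smooth choices also exist, because the open sets $\{u:d_\alpha(u,z)<2d_\alpha(u,z')\text{ for all }z'\ne z\}$ cover $\mathbb R^p$. Define
\[
V_\alpha=\Big\{\sum_{z\in Z_\alpha}\varphi_zq_z:\ q_z\text{ is a polynomial of degree less than $l$ in each coordinate}\Big\}.
\]
Let $W_\alpha\subset\mathbb R^n$ be the image of $V_\alpha$ under evaluation at the design points, and let $N_\alpha=\dim W_\alpha$.

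We explore these spaces over the grid $\mathcal A_n=\{\alpha\in[1,l]^p:\lceil\log n\rceil\alpha\in\mathbb Z^p\}$. Let $\sigma^2\sim\text{IG}(a_\sigma,b_\sigma)$ and
\begin{align}\label{eqn:newprior}
\pi(\alpha,F\mid\sigma)\propto e^{-17N_\alpha}(2\pi\sigma^2)^{-N_\alpha/2}\exp(-\|F\|/\sigma),\qquad \alpha\in\mathcal A_n,\quad F\in W_\alpha.
\end{align}
This is a joint density with respect to counting measure and Lebesgue measure on $W_\alpha$, and its normalizing constant does not depend on $\sigma$. We recover $f\in V_\alpha$ from $F$ by any fixed right inverse of the evaluation map. Given $\alpha$, the prior is a mixture of g-priors with $g\sim\chi^2_{N_\alpha+1}$. The elliptical Laplace density, and the device of absorbing its normalizing constant into the model weights, are due to \citet{gao}. Our contribution to this prior is the family of spaces.

\section{Posterior Contraction Rates}\label{sec:theory}

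We use the following conditions, with $\omega$, $\gamma$, and $t(\delta)$ as in \eqref{eqn:frontier}.
\begin{enumerate}[label=\rm(C\arabic*)]
\item\label{c1} The true function satisfies $f_0\in\mathcal H^\alpha(L)$ with $\alpha\in[1,l]^p$.
\item\label{c2} The smoothness is isotropic, with $2\le\alpha\le l$.
\item\label{c3} The exponent $\delta$ lies in $[0,\omega]$ if $p\le3$, and in $[\omega^2,\omega]$ if $p\ge4$.
\end{enumerate}
Under \ref{c2}, Assumption (A3) of \citet{lim} states that the smallest eigenvalue of $B_\J^TB_\J$ is at least $n^{-C}$ whenever $J\lesssim(n/\log n)^\omega$. Our main result is the following lower bound.

\begin{theorem}[Lower bound for every tuning]\label{thm:lower}
Suppose that \ref{c2} and \ref{c3} hold, and fix $k>0$. For all large $n$, there are a design with $R_n(\alpha)\lesssim n^{\delta-1}$ and a function $f_0\in\mathcal H^\alpha(L)$, both depending on $n$, such that under \eqref{eqn:prior},
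\begin{align}\label{eqn:lower}
\mathbb E_0\sup_{\eta:\,J\le n^k}\Pi\big\{\|f-f_0\|_n^2\le c\,n^{t(\delta)-1}\mid\eta,y\big\}\to0
\end{align}
for some $c>0$. If $t(\delta)=\omega$, the design satisfies {\rm(A3)}.

If the supremum is restricted to g-priors, that is, to $\beta=0$, then the same conclusions hold for $\delta=\omega^2$ with $t(\delta)$ replaced by $\omega$.
\end{theorem}

Because the supremum is inside the expectation, \eqref{eqn:lower} applies to every hyperprior supported on $\{J\le n^k\}$ and to every empirical Bayes choice of $\eta$ in this set. The original hyperprior is included, since it has $J\le n$. The next theorem shows that the exponent is sharp.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that \ref{c1} holds, and use the prior \eqref{eqn:prior} with the hyperprior \eqref{eqn:hyper}. For every sequence of designs and every $M_n\to\infty$,
\[
\mathbb E_0\Pi\{\|f-f_0\|_n>M_n\epsilon_n\mid y\}\to0
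\]
uniformly over $f_0\in\mathcal H^\alpha(L)$, in each of the following cases.
\begin{enumerate}[label=\rm(\roman*)]
\item $\epsilon_n^2=\min_{K_1,\dots,K_p\le n}\big\{\sum_mK_m^{-2\alpha_m}+\operatorname{rank}(B_\J)(\log n)/n\big\}$.
\item $\epsilon_n^2=n^{t(\delta)-1}(\log n)^3$, provided that \ref{c2} holds and $R_n(\alpha)\lesssim n^{\delta-1}$ for some $\delta\in[0,\omega]$.
\end{enumerate}
\end{theorem}

Part (i) recovers the rate of \citet{lim} for $f$ without any design condition. At $d$-dimensional designs, it gives the isotropic rate $((\log n)/n)^{\alpha/(2\alpha+d)}$. Low dimension is therefore no obstacle. The obstacle in Theorem~\ref{thm:lower} is a design whose parts call for different amounts of smoothing. Under \ref{c2}, the two theorems have three consequences.
\begin{itemize}
\item \emph{A power of $n$ is lost.} Since $\gamma/(1+\gamma)\ge\omega$, we have $t(\delta)>\delta$ for every $\delta<\omega$. Under \ref{c3}, no tuning closes this gap.
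\item \emph{The whole gain can be lost.} We have $t(\delta)=\omega$ exactly when $\delta\ge\omega(p+4)/(2\alpha+p)$, and this threshold is below $\omega$ if $\alpha>2$. For example, take $p=2$ and $\alpha=l=4$. There are designs satisfying (A3) with $R_n\lesssim n^{-22/25}$ at which the posterior cannot guarantee a squared error of smaller order than the classical $n^{-4/5}$.
\item \emph{The penalty can gain a power of $n$.} We have $t(\omega^2)<\omega$. In the same example, at the designs in the last part of Theorem~\ref{thm:lower}, no g-prior guarantees better than $n^{-4/5}$, whereas Theorem~\ref{thm:upper} gives $n^{-116/135}(\log n)^3$.
\end{itemize}

The design in Theorem~\ref{thm:lower} has three main parts. A few heavily replicated points, placed close together, force the knots to be dense. A lightly sampled region in which $f_0$ is curved forces the penalty to be weak. A cloud of intermediate density, on which $f_0$ vanishes, is then overfitted. The prior of Section~\ref{sec:construct} avoids this conflict by giving each part its own resolution.

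\begin{theorem}[Adaptation to every design]\label{thm:adapt}
Suppose that \ref{c1} holds, and use the prior \eqref{eqn:newprior}. There is a constant $M$ such that
\[
\mathbb E_0\Pi\Big\{\|f-f_0\|_n^2>M\Big(R_n(\alpha)+\frac{\log\log n}{n}\Big)\ \Big|\ y\Big\}\to0,
\]
uniformly over all designs, all $\alpha\in[1,l]^p$, and all $f_0\in\mathcal H^\alpha(L)$.
\end{theorem}

In particular, the rate is at most a constant multiple of $n^{-\bar\alpha/(2\bar\alpha+p)}$ at every design. In the isotropic case it is at most a multiple of $n^{-\alpha/(2\alpha+d)}$ at $d$-dimensional designs. Neither bound has a logarithmic factor.

\begin{remark}[Scope of the lower bound]
Condition \ref{c3} covers every value of $\delta$ that is compatible with (A3). Indeed, take $K_m=K$ with $K^p\asymp(n/\log n)^\omega$. Full rank puts a design point in the support of each B-spline, so Lemma~\ref{lmm:cover}(iii) gives $K^p\lesssim D_n(\alpha)K^{2\alpha\omega}$, that is, $D_n(\alpha)\gtrsim(n/\log n)^{\omega^2}$. We verify (A3) for our examples only when the exponent in \eqref{eqn:lower} is $\omega-1$.

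The class displayed in Assumption (A1) of \citet{lim} bounds all mixed derivatives of coordinate orders up to $\alpha_m$. By Taylor's theorem, each of its members lies in some $\mathcal H^\alpha(L)$. Our lower bounds concern the usual H\"older ball, which is larger when $p\ge2$.
\end{remark}

\section{Discussion}\label{sec:disc}

A common knot spacing and a common penalty can follow a design of low dimension, but they follow a design of varying density only in part. The function $t(\delta)$ measures this part. We have not determined the corresponding exponent for $\alpha<2$, for anisotropic classes, or for $p\ge4$ with $\delta<\omega^2$. Our results concern in-sample loss, and we do not know whether the term $\log\log n$ in Theorem~\ref{thm:adapt} is needed. The constants in Section~\ref{sec:construct} were chosen to keep the proofs short, and we make no claim about the performance of that prior in small samples.

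\appendix
\section{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

We drop the subscripts $\J$ and $\eta$ when no confusion can arise. Put $\varrho=d_\alpha^{1/l}$, which is a metric because $\alpha_m\le l$, and write $U(z,r)$ for its closed balls. At a design point, put $r(x_i)=s_i^{1/l}$. This is the least $r$ with $r^{2l}N(U(x_i,r))\ge1$, so the triangle inequality gives
\begin{align}\label{eqn:lip}
|r(x_i)-r(x_j)|\le\varrho(x_i,x_j).
\end{align}
Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one on $[-1,1]^p$ and is supported in $[-2,2]^p$. For $0<s\le1$, define $\chi_{z,s}(u)=s\,\chi\big(((u_m-z_m)/s^{1/\alpha_m})_{m\le p}\big)$. This function equals $s$ on $U(z,s^{1/l})$ and is supported in $U(z,2s^{1/l})$.

An array is called multilinear if it is affine in each index. For a cube $I$ of indices, $M_I\theta$ is the least squares multilinear fit to $\theta$ on $I$, and $E(I)$ is the part of $\theta^TP\theta$ that comes from second differences contained in $I$.

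\subsection{Details of the Conditional Posterior}

The range of $\Sigma$ is the column space $\mathcal C$ of $B$. For $G\in\mathcal C$ with mean $\bar G$, the formula for a linear image of a Gaussian vector gives
\begin{align}\label{eqn:form}
G^T\Sigma^+G=\kappa^{-2}\bar G^2+\frac\zeta n\|G-\bar G1_n\|^2+\beta\min_{\theta:B\theta=G}\theta^TP\theta.
\end{align}
The last minimum is a quadratic form that vanishes at $1_n$ and does not involve $(\beta,\zeta)$. Let $\mu_2\le\dots\le\mu_{\dim\mathcal C}$ be its eigenvalues on $\mathcal C\cap1_n^\perp$. Then $H$ is diagonal in an orthonormal basis that depends on $\eta$ only through $\J$, and its nonzero eigenvalues are
\begin{align}\label{eqn:eigen}
h_1=\frac{n\kappa^2}{1+n\kappa^2}\ \text{ in the direction }1_n,\qquad h_j=\frac1{1+\zeta/n+\beta\mu_j},\quad 2\le j\le\dim\mathcal C.
\end{align}
In this basis one checks that, for any $v\in\mathbb R^n$,
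\begin{align}
b(\eta):=F_0^T(I_n-H)F_0&=\min_{G\in\mathcal C}\{\|F_0-G\|^2+G^T\Sigma^+G\},\label{eqn:var1}\\
v^THv&=\max_{G\in\mathcal C}\{2v^TG-\|G\|^2-G^T\Sigma^+G\}.\label{eqn:var2}
\end{align}
With $Q=y^T(I_n-H)y$, conjugacy gives
\begin{align}\label{eqn:post}
\begin{split}
F\mid\eta,\sigma,y&\sim\text{N}(Hy,\sigma^2H),\qquad \sigma^2\mid\eta,y\sim\text{IG}(a_\sigma+n/2,\ b_\sigma+Q/2),\\
p(y\mid\eta)&\propto|I_n+\Sigma|^{-1/2}(2b_\sigma+Q)^{-(a_\sigma+n/2)}.
\end{split}
\end{align}
On the event $\|\varepsilon\|^2\asymp n$, we have $Q\le\|y\|^2\lesssim n$, and hence $\mathbb E(\sigma^2\mid\eta,y)\lesssim1$ for all $\eta$.

\subsection{Proofs of the Main Results}

The following lemmas are proved in Appendix~\ref{app:rest}. The first collects the properties of $D_n(\alpha)$.

\begin{lemma}\label{lmm:cover}
The following statements hold at every design.
\begin{enumerate}[label=\rm(\roman*)]
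\item We have $N_\alpha\lesssim|Z_\alpha|\lesssim D_n(\alpha)$. If $f_0\in\mathcal H^{\alpha'}(L)$ with $\alpha_m\le\alpha_m'\le l$ for all $m$, then $\min_{G\in W_\alpha}\|F_0-G\|^2\lesssim D_n(\alpha)$.
\item If the observations are split into groups of sizes $n_j$ and $d_\alpha$-diameters $\Delta_j$, then $D_n(\alpha)\le\sum_j(1+n_j\Delta_j^2)$.
\item Let $\alpha$ be isotropic, $h,w>0$, and $u\in\mathbb R^p$. The cubes $A_j=u+hj+[0,lh]^p$ satisfy
\[
\sum_{j\in\mathbb Z^p}\min\{1,wN(A_j)\}\lesssim D_n(\alpha)\max\{1,(wh^{-2\alpha})^\omega\}.
\]
\end{enumerate}
\end{lemma}

The second lemma contains the approximation facts that we need.

\begin{lemma}\label{lmm:approx}
\begin{enumerate}[label=\rm(\roman*)]
\item A sum of functions $\pm\chi_{z,s}$ with disjoint supports belongs to $\mathcal H^\alpha(C)$, where $C$ depends only on $p$ and $l$.
\item For $f_0\in\mathcal H^\alpha(L)$ and any $\J$, there is a spline $g$ with bounded coefficients $\theta$ such that $\|f_0-g\|_\infty\lesssim\sum_mK_m^{-\alpha_m}$. If \ref{c2} holds and all $K_m=K$, then also $\theta^TP\theta\lesssim K^{p-4}$.
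\item If $I\subset I'$ are index cubes with sides $a\ge1$ and at most $Ca$, then
\[
\max_I|M_I\theta-M_{I'}\theta|\lesssim a^{2-p/2}E(I')^{1/2}.
\]
\end{enumerate}
\end{lemma}

The third lemma controls the noise for all hyperparameters at once. It uses the ordering in \eqref{eqn:eigen}, in the spirit of \citet{kneip}.

\begin{lemma}\label{lmm:noise}
Fix $k$ and a deterministic unit vector $v$. With probability $1-O(1/n)$, we have $\|\varepsilon\|^2\asymp n$ and, for all $\eta$ with $J\le n^k$,
\[
\varepsilon^TH\varepsilon\lesssim\df(\eta)+\log n,\qquad |v^TH\varepsilon|\lesssim\sqrt{\log n},\qquad 2|F_0^T(I_n-H)\varepsilon|\le b(\eta)/2+C\log n.
\]
\end{lemma}

The last lemma bounds the degrees of freedom of the penalized fit in terms of the minimax risk.

\begin{lemma}\label{lmm:df}
Suppose that \ref{c2} holds, that all $K_m=K\le n$, and that $K+l-1$ is a power of two. For every design and all $\beta,\zeta>0$,
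\[
\df(\eta)\lesssim(\log n)^2D_n(\alpha)\max\{1,(K^{2\alpha}/\beta)^\omega\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By Lemma~\ref{lmm:cover}(i), least squares on $W_\alpha$ has risk $\lesssim D_n(\alpha)/n$.

For the lower bound, take a maximal set $Y$ of design points such that $\varrho(z,z')>\min\{r(z),r(z')\}/4$ for distinct $z,z'\in Y$. The balls $U(z,r(z)/4)$, $z\in Y$, cover the design. By \eqref{eqn:lip},
\begin{align}\label{eqn:coversum}
D_n(\alpha)\le\sum_{z\in Y}N(U(z,r(z)/4))\,(5r(z)/4)^{2l}.
\end{align}
If $U(z',r(z')/2)$ meets $U(z,r(z)/2)$, then \eqref{eqn:lip} gives $r(z)/3\le r(z')\le3r(z)$ and $\varrho(z,z')\le2r(z)$. For fixed $z$, these points $z'$ are $r(z)/12$-separated. Comparing volumes shows that there are at most $49^{lp}$ of them. A greedy coloring therefore splits $Y$ into a bounded number of classes, within each of which the balls $U(z,r(z)/2)$ are disjoint. One class $Y'$ carries a fixed fraction of the sum in \eqref{eqn:coversum}.

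For $z\in Y'$, let $\Phi_z$ be the vector of values of $\chi_{z,(r(z)/4)^l}$. These vectors have disjoint supports, and $\sum_{z\in Y'}\|\Phi_z\|^2\gtrsim D_n(\alpha)$. By the minimality of $r(z)$,
\[
\|\Phi_z\|^2\le(r(z)/2)^{2l}N(U(z,r(z)/2))<1.
\]
By Lemma~\ref{lmm:approx}(i), every vector $c\sum_z\pm\Phi_z$ comes from a function in $\mathcal H^\alpha(L)$ if $c$ is small. Give the signs independent uniform priors. The problem splits into independent two-point Gaussian problems with signal-to-noise ratios at most $c/\sigma_0$. Each has Bayes risk $\gtrsim\|\Phi_z\|^2$, so $nR_n(\alpha)\gtrsim D_n(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $t=t(\delta)$, which is positive, and set
\[
T=n^t,\qquad h=(T/n)^{1/(2\alpha)},\qquad \nu=Th^{p-4}=n^{1-\gamma(1-t)}.
\]
Since $t\le\omega\le\gamma/(1+\gamma)$, we have $Th^p\le1$ and $\nu T\le n$. Moreover, $\nu$ is a positive power of $n$. For $p\le3$ this holds because $\gamma<1$. For $t=\omega$ it holds because $\gamma(1-\omega)=1-4/(2\alpha+p)<1$. In the remaining case, $\gamma(1-t)<1$ is equivalent to $\gamma(1-\delta)<1+\omega$, which follows from $\delta\ge\omega^2$ and $\gamma(1-\omega)<1$.

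\emph{Step 1: the design.} Let $e_m$ be the coordinate vectors, $z_2=(1/2,\dots,1/2)$, $z_1=z_2-e_1/4$, and $z_3=z_2+e_1/4$. A site is a distinct design point.
\begin{itemize}
\item \emph{Anchors.} If $p\le3$, let $\mathcal G=\{z_1\}$. If $p\ge4$, let $\mathcal G$ be a regular grid of $\lfloor T^{1/p}\rfloor^p$ points filling $z_1+[-1/100,1/100]^p$. Place $\lceil T/|\mathcal G|\rceil$ observations at each site of $\mathcal G$ and of its $2p$ translates $\mathcal G\pm e_m/20$.
\item \emph{Cloud.} Take a cubic grid centered at $z_2$, with spacing $20lh$ and $\lfloor T^{1/p}/(200l)\rfloor$ points per side. Place $\lceil\nu\rceil$ observations at each site. The cloud has side at most $T^{1/p}h/10\le1/10$ and contains at most $n/4$ observations.
\item \emph{Background.} If $t=\omega$, add the first $\lfloor T\rfloor$ points of the Halton sequence.
\item \emph{Cluster.} Distribute the remaining observations as evenly as possible over the $2lp+1$ sites $z_3+jhe_m/(3l)$, $|j|\le l$, $1\le m\le p$. Each receives $\asymp n$ observations.
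\end{itemize}
Let $f_0=c(\chi_{z_1,100^{-\alpha}}+\chi_{z_3,(h/(7l))^\alpha})$, with $c$ so small that $f_0\in\mathcal H^\alpha(L)$. Apart from the background, $f_0$ is nonzero only on $\mathcal G$, where it is a positive constant, and at $z_3$, where it is $\asymp h^\alpha$. Thus $\|F_0\|^2\lesssim T+nh^{2\alpha}\lesssim T$.

We bound the minimax risk using Lemma~\ref{lmm:cover}(ii). Suppose that $n'$ observations lie in a cube of side $a$. Cutting each side into $\lceil(n'a^{2\alpha})^{1/(2\alpha+p)}\rceil$ parts shows that they contribute $\lesssim1+(n'a^{2\alpha})^\omega$. For the cloud, this is
\[
\lesssim1+T(\nu T/n)^\omega=1+n^{t(1+\omega+\gamma\omega)-\gamma\omega}\lesssim n^\delta.
\]
The cluster contributes $O(1)$, since each site can form its own group, and so do the anchors if $p\le3$. The background, and the anchors if $p\ge4$, contribute $\lesssim T^\omega\le n^{\omega^2}$. In both of these cases $\delta\ge\omega^2$. Theorem~\ref{thm:minimax} now gives $R_n(\alpha)\lesssim n^{\delta-1}$.

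Suppose that $t=\omega$. The background meets every axis-parallel box in $[0,1]^p$ of volume at least $C/T$; this standard property of the Halton sequence follows from the Chinese remainder theorem \citep{rote}. Let $J\lesssim(n/\log n)^\omega=o(T)$, and cut each knot cell into $q^p$ congruent boxes for a large fixed $q$. For large $n$, each box contains a design point. Markov's inequality for polynomials then gives $\max_i|g(x_i)|\ge\|g\|_\infty/2$ for every spline $g$. The coefficients satisfy $\max_j|\theta_j|\lesssim\|g\|_\infty$, so $\|B\theta\|^2\gtrsim\|\theta\|^2/J$. This proves (A3).

\emph{Step 2: test vectors.} Fix $\J$ with $J\le n^k$. Let $m$ be a coordinate with the fewest intervals, and put $K=K_m$.

Suppose first that $Kh\le1$. The cluster sites in direction $e_m$ span a length $2h/3<1/K$. Hence one of the two halves $0\le j\le l$ and $-l\le j\le0$ has no knot in its interior. The $l$th difference of the site means over this half is a linear functional on $\mathbb R^n$. Let $v$ be the unit vector in its direction. The functional annihilates $\mathcal C$, so
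\begin{align}\label{eqn:test1}
Hv=0,\qquad |v^TF_0|\asymp\sqrt n\,h^\alpha=\sqrt T.
\end{align}

Suppose next that $Kh>1$, so that $K\to\infty$. Let $v$ be the unit vector whose entries are proportional to $1$, $-2$, and $1$ at the anchor observations in $\mathcal G-e_m/20$, $\mathcal G$, and $\mathcal G+e_m/20$, and are zero elsewhere. Then $v\perp1_n$ and $|v^TF_0|\asymp\sqrt T$. We claim that
\begin{align}\label{eqn:test2}
(v^TB\theta)^2\lesssim\beta_K\,\theta^TP\theta\quad\text{for all }\theta,\qquad\text{where }\beta_K=\begin{cases}TK^{4-p},&p\le3,\\ \nu,&p\ge4.\end{cases}
\end{align}

For a site $z$, let $\iota(z)$ be the index of one B-spline that is nonzero at $z$. Let $I_j(z)$ be the cube of indices within distance $2^jl$ of $\iota(z)$ in every coordinate, for $0\le j\le j_0$, where $j_0$ is maximal with $2^{j_0}l\le K/100$. The cube $I_0(z)$ contains the indices of all B-splines that are nonzero at $z$. For $z\in\mathcal G$ and $z'\in\{z,z\pm e_m/20\}$, let $I_{j_0+1}(z')$ be the cube of radius $K/10$ about $\iota(z)$. For large $n$, this cube lies in the index range and contains $I_{j_0}(z')$ for all three $z'$.

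The spline whose coefficients are the multilinear fit on this last cube is affine in the $m$th coordinate, so its second difference over the three sites is zero. Subtract it from the spline $g$ with coefficients $\theta$, and telescope with Lemma~\ref{lmm:approx}(iii), starting from cubes of side one. This gives
\[
|g(z-e_m/20)-2g(z)+g(z+e_m/20)|\lesssim\sum_{z'}\sum_{j=0}^{j_0+1}2^{j(2-p/2)}E(I_j(z'))^{1/2}.
\]
The sites $z'$ whose cubes $I_j(z')$ contain a given index lie in a cube of side $\lesssim2^j/K$, because every coordinate has at least $K$ intervals. There are $\lesssim1+|\mathcal G|(2^j/K)^p$ such sites. Summing over $z\in\mathcal G$ and applying the Cauchy--Schwarz inequality for each $j$, we obtain
\begin{align*}
|v^TB\theta|&\lesssim\frac{\sqrt T}{|\mathcal G|}\sum_j2^{j(2-p/2)}\Big[|\mathcal G|\big\{1+|\mathcal G|(2^j/K)^p\big\}\theta^TP\theta\Big]^{1/2}\\
&\lesssim\Big\{(T/|\mathcal G|)^{1/2}\sum_j2^{j(2-p/2)}+(TK^{4-p})^{1/2}\Big\}(\theta^TP\theta)^{1/2}.
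\end{align*}
If $p\le3$, the remaining sum is $\lesssim K^{2-p/2}$. If $p\ge4$, then $|\mathcal G|\asymp T$, the sum is $\lesssim\log n\lesssim\sqrt\nu$, and $TK^{4-p}\le\nu$. This proves \eqref{eqn:test2}.

Only $3p$ test vectors $v$ occur as $\J$ varies. We work on the event that Lemma~\ref{lmm:noise} holds for all of them and that the within-site sum of squares of $y$ is at least $n\sigma_0^2/2$. There are $O(T)=o(n)$ sites, so this event has probability tending to one. Let $A$ be a large constant.

\emph{Step 3: underfitting.} Suppose that $Kh\le1$, or $\zeta>An$, or $\beta>A\beta_K$. Then $v^THv\le C/A$. This follows from \eqref{eqn:test1} if $Kh\le1$. Otherwise it follows from \eqref{eqn:eigen} if $\zeta>An$, and from \eqref{eqn:form}, \eqref{eqn:var2}, and \eqref{eqn:test2} if $\beta>A\beta_K$. For $A$ and $n$ large,
\[
|v^THy|\le(v^THv)^{1/2}\|F_0\|+C\sqrt{\log n}\le|v^TF_0|/2.
\]
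By \eqref{eqn:post} and Chebyshev's inequality,
\[
\Pi\{\|F-F_0\|\le|v^TF_0|/4\mid\eta,y\}\le\frac{16\,\mathbb E(\sigma^2\mid\eta,y)}{(v^TF_0)^2}\lesssim\frac1T.
\]

\emph{Step 4: overfitting.} It remains to treat the case $Kh>1$, $\zeta\le An$, and $\beta\le A\beta_K$. Put $a=\lceil Kh\rceil$ if $p\le3$, and $a=1$ if $p\ge4$. In both cases $\beta_Ka^{p-4}\le\nu$. For each cloud site $z$, define the array
\[
\theta^z_\iota=\chi\big((\iota-\iota(z))/(la)\big).
\]
It has $\lesssim a^p$ nonzero second differences, each of size $\lesssim a^{-2}$. For distinct cloud sites, the indices $\iota(z)$ differ in some coordinate by at least $20lKh-2l\ge8la$. Thus no second difference involves two of these arrays, and the spline with coefficients $\theta=\sum_zc_z\theta^z$ equals $c_z$ at $z$. Therefore
\[
\beta\,\theta^TP\theta\lesssim\beta_Ka^{p-4}\sum_zc_z^2\le\nu\sum_zc_z^2\le\|B\theta\|^2.
\]
By \eqref{eqn:form}, we have $G^T\Sigma^+G\lesssim\|G\|^2$ on a subspace of $\mathcal C$ of dimension $q\asymp T$. By the Courant--Fischer theorem, $H$ has at least $q$ eigenvalues above a constant $c_1>0$.

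Vectors in $\mathcal C$ are constant within sites, so $Q\ge n\sigma_0^2/2$. By \eqref{eqn:post}, $\Pi\{\sigma^2<\sigma_0^2/4\mid\eta,y\}\to0$ uniformly in $\eta$. For $\sigma^2\ge\sigma_0^2/4$, Anderson's inequality gives
\[
\Pi\{\|F-F_0\|^2\le c_1\sigma_0^2q/8\mid\eta,\sigma,y\}\le\Pr(\chi^2_q\le q/2)\to0.
\]
Steps 3 and 4 cover all $\eta$ and prove \eqref{eqn:lower}.

\emph{Step 5: the g-prior.} Use the same construction with $T=n^\omega$, including the background, but place only one observation at each cloud site. The cloud now contributes $\lesssim T(T/n)^\omega=n^{\omega^2}$ to the bound on $D_n(\alpha)$, and (A3) holds as before. Step 3 applies if $Kh\le1$ or $\zeta>An$, and it does not need \eqref{eqn:test2} in these cases. Otherwise Step 4 applies with $a=1$, since the penalty term in \eqref{eqn:form} is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\J_*$ with all $K_m\le n$, and fix $\beta_*\in[n^{-p},n^2]$. Let
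\[
\mathcal E=\{\J_*\}\times[\beta_*/2,\beta_*]\times[1/2,1],\qquad S=\sup_{\eta\in\mathcal E}\{b(\eta)+\df(\eta)\log n\}.
\]
Then $\Pi_0(\mathcal E)\ge n^{-C}$, and $S\gtrsim\log n$ by \eqref{eqn:eigen}. We first show that the posterior contracts at rate $(S/n)^{1/2}$ whenever $S\le n$.

Work on the event of Lemma~\ref{lmm:noise}. Expanding $Q$ gives
\[
b(\eta)/2-C\{\df(\eta)+\log n\}\le Q-\|\varepsilon\|^2\le2b(\eta)+C\log n.
\]
On $\{\df(\eta)\le n/\log n\}$, which contains $\mathcal E$, the posterior density of $\eta$ with respect to $\Pi_0$ is proportional to
\[
w(\eta)=n^{-\df(\eta)}|I_n+\Sigma|^{-1/2}\left(\frac{2b_\sigma+Q}{2b_\sigma+\|\varepsilon\|^2}\right)^{-(a_\sigma+n/2)}.
\]
Since $b(\eta)\le nL^2$, the ratio in parentheses lies in $[1/2,C]$ for large $n$. On this interval, $\log x$ and $x-1$ have the same sign and comparable size. Hence
\[
\log w(\eta)\le-c\{b(\eta)+\df(\eta)\}+C\log n.
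\]
On $\mathcal E$, the eigenvalues of $\Sigma$ are $O(n)$. As $\log(1+x)\lesssim(\log n)x/(1+x)$ for $0\le x\le Cn$, we have $\log|I_n+\Sigma|\lesssim\df(\eta)\log n$ there, and so $\log w(\eta)\ge-CS$. It follows that $\Pi\{b(\eta)+\df(\eta)>C'S\mid y\}\to0$ for a large constant $C'$. For the other values of $\eta$,
\[
\mathbb E(\|F-F_0\|^2\mid\eta,y)\le2b(\eta)+2\varepsilon^TH\varepsilon+\df(\eta)\,\mathbb E(\sigma^2\mid\eta,y)\lesssim S.
\]
Markov's inequality gives the stated contraction.

For (i), let $\J_*$ attain the minimum, and take $\beta_*=n^{-p}$. The spline in Lemma~\ref{lmm:approx}(ii) has $\theta^TP\theta\lesssim J\lesssim n^p$. By \eqref{eqn:form} and \eqref{eqn:var1}, we have $b(\eta)\lesssim n\sum_mK_m^{-2\alpha_m}+1$ on $\mathcal E$. Also $\df(\eta)\le\operatorname{rank}(B)$. Thus $S\lesssim n\epsilon_n^2=o(n)$.

For (ii), the case $t(\delta)=\omega$ follows from (i). Otherwise put $t=t(\delta)$ and $T=n^t$. Choose all $K_m=K\asymp(n/T)^{1/(2\alpha)}$, with $K+l-1$ a power of two, and take $\beta_*=TK^{4-p}$. On $\mathcal E$, Lemma~\ref{lmm:approx}(ii) gives
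\[
b(\eta)\lesssim nK^{-2\alpha}+\beta_*K^{p-4}+1\lesssim T.
\]
We have $K^{2\alpha}/\beta_*\asymp n^{\gamma(1-t)-t}$, while \eqref{eqn:frontier} gives $\delta+\omega\{\gamma(1-t)-t\}=t$ and $\delta\le t$. Theorem~\ref{thm:minimax} and Lemma~\ref{lmm:df} now yield $\df(\eta)\lesssim T(\log n)^2$. Hence $S\lesssim T(\log n)^3=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Round the true $\alpha$ down to $\alpha^*\in\mathcal A_n$. Since $n^{-1/2}\le s_i\le1$, the inequality $d_\alpha(x_i,x_j)\le s_i$ implies $d_{\alpha^*}(x_i,x_j)\le s_i^{1-1/\log n}\le e^{1/2}s_i$. Hence $D_n(\alpha^*)\le eD_n(\alpha)$. By Lemma~\ref{lmm:cover}(i),
\begin{align}\label{eqn:oracle}
N_{\alpha^*}+\min_{G\in W_{\alpha^*}}\|F_0-G\|^2\lesssim D_n(\alpha).
\end{align}
Lemma~\ref{lmm:cover} also shows that $D_n(\alpha)$ and all dimensions $N_a$, $a\in\mathcal A_n$, are $\lesssim n^{p/(p+2)}=o(n)$.

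Put $x=\log|\mathcal A_n|+\log\log n$, so that $x\asymp\log\log n$. Let $\varepsilon_a$ be the projection of $\varepsilon$ onto the span of $W_a$ and $F_0$. We use the bound $\Pr(\chi^2_q>2q+3x)\le e^{-x}$ \citep[Lemma~1]{laurent}. With probability tending to one,
\[
\|\varepsilon_a\|^2\le\sigma_0^2(2N_a+2+3x)\quad\text{for all }a\in\mathcal A_n,\qquad \big|\|\varepsilon\|^2-n\sigma_0^2\big|\le n^{3/4}.
\]
We work on this event.

We first localize $\sigma$. Let $y_a$ be the projection of $y$ onto $W_a$, and let $\xi_a$ be standard normal in $W_a$. The marginal likelihood of $\sigma$ is proportional to
\[
m(\sigma)=\sigma^{-n}\sum_{a\in\mathcal A_n}e^{-17N_a}\exp\Big(-\frac{\|y-y_a\|^2}{2\sigma^2}\Big)\,\mathbb E\,e^{-\|y_a/\sigma+\xi_a\|}.
\]
For every $a$, we have $\|y-y_a\|^2\ge\|\varepsilon\|^2-\|\varepsilon_a\|^2=n\sigma_0^2(1-o(1))$. Thus $m(\sigma)\le\sigma_0^{-n}e^{-n/2-cn}$ outside $[\sigma_0/2,2\sigma_0]$. By \eqref{eqn:oracle}, $\|y-y_{\alpha^*}\|^2\le n\sigma_0^2(1+o(1))$. Keeping only this term and applying Jensen's inequality gives $m(\sigma)\ge\sigma_0^{-n}e^{-n/2-o(n)}$ on $[\sigma_0,\sigma_0+1/n]$, an interval of prior mass $\gtrsim1/n$. Hence the posterior probability of $\{\sigma_0/2\le\sigma\le2\sigma_0\}$ tends to one.

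Fix such a $\sigma$, and put $\Delta=\|F-F_0\|/\sigma$. The conditional posterior density of $(a,F)$ is proportional to $e^{-17N_a}(2\pi\sigma^2)^{-N_a/2}e^{\Lambda(F)}$, where
\[
\Lambda(F)=-\frac{\Delta^2}2+\frac{\varepsilon^T(F-F_0)}{\sigma^2}-\frac{\|F\|-\|F_0\|}\sigma.
\]
For $F\in W_a$, the second term is at most $\Delta^2/8+2\|\varepsilon_a\|^2/\sigma^2$ in absolute value, and the third is at most $\Delta^2/8+2$. Therefore
\[
|\Lambda(F)+\Delta^2/2|\le\Delta^2/4+16N_a+24x+18.
\]
Since $\int_{W_a}(2\pi\sigma^2)^{-N_a/2}e^{-\Delta^2/8}\,dF\le2^{N_a}$, the unnormalized posterior integral of $e^{\Delta^2/8}$ is at most
\[
\sum_{a\in\mathcal A_n}(2/e)^{N_a}e^{24x+18}\le e^{25x+18}.
\]
The normalizing integral is at least its term with $a=\alpha^*$, which is bounded below by
\[
e^{-33N_{\alpha^*}-24x-18}(2/3)^{N_{\alpha^*}/2}\exp\Big(-\frac3{4\sigma^2}\min_{G\in W_{\alpha^*}}\|F_0-G\|^2\Big).
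\]
By \eqref{eqn:oracle}, $\mathbb E(e^{\Delta^2/8}\mid\sigma,y)\le e^{C(D_n(\alpha)+x)}$. Markov's inequality gives
\[
\Pi\{\Delta^2>16C(D_n(\alpha)+x)\mid\sigma,y\}\le e^{-Cx}\to0,
\]
and Theorem~\ref{thm:minimax} completes the proof.
\end{proof}

\subsection{Proofs of the Remaining Technical Results}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lmm:cover}]
(i) The selection of centers is a Vitali-type covering. By construction, every design point $x$ has a center $z'$ with $\varrho(x,z')\le4r(x)$ and $r(z')\le r(x)$. Distinct centers satisfy $\varrho(z,z')>4\max\{r(z),r(z')\}$.

Let $z$ be a center and $x\in U(z,r(z))$ a design point. If $r(x)<3r(z)/4$, then the center $z'$ of $x$ differs from $z$ and satisfies $\varrho(z,z')<4r(z)$, which is impossible. Hence
\[
\sum_{i:\,x_i\in U(z,r(z))}s_i^2\ge(3/4)^{2l}r(z)^{2l}N(U(z,r(z)))\ge(3/4)^{2l}.
\]
These balls are disjoint, so $|Z_\alpha|\le(4/3)^{2l}D_n(\alpha)$. Also $N_\alpha\le l^p|Z_\alpha|$. Finally, take $g=\sum_z\varphi_zT_z\in V_\alpha$. By \eqref{eqn:taylor} and $d_{\alpha'}\le d_\alpha$, we have $|f_0(x_i)-g(x_i)|\le2\cdot4^lLs_i$.

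(ii) For a point in group $j$, the value $s=\max\{\Delta_j,n_j^{-1/2}\}$ satisfies the inequality in \eqref{eqn:D}.

(iii) Partition $\mathbb R^p$ into a grid of cubes $A$ of side $\bar h$. We first show that
\begin{align}\label{eqn:grid}
\sum_A\min\{1,\bar h^{2\alpha}N(A)\}\lesssim D_n(\alpha).
\end{align}
The cubes in which every design point has $s_i\ge\bar h^\alpha$ contribute at most $D_n(\alpha)$. Every other cube lies within distance $4^l\bar h$ of a center in each coordinate. There are $\lesssim|Z_\alpha|\lesssim D_n(\alpha)$ such cubes, which proves \eqref{eqn:grid}.

Now take $\bar h=\max\{h,(wh^p)^{1/(2\alpha+p)}\}$, so that $w(h/\bar h)^p\le\bar h^{2\alpha}$. Each $A$ meets $\lesssim(\bar h/h)^p$ of the cubes $A_j$, and the $A_j$ have bounded overlap. Thus
\[
\sum_j\min\{1,wN(A_j)\}\lesssim\sum_A\min\{(\bar h/h)^p,wN(A)\}\le(\bar h/h)^p\sum_A\min\{1,\bar h^{2\alpha}N(A)\}.
\]
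Since $(\bar h/h)^p=\max\{1,(wh^{-2\alpha})^\omega\}$, the result follows from \eqref{eqn:grid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:approx}]
(i) For a smooth function, let $T_z$ consist of the terms of its Taylor series with $\sum_mk_m/\alpha_m<1$. Note that $|(u-z)^k|\le d_\alpha(u,z)^{\sum_mk_m/\alpha_m}$. The function $\chi$ satisfies \eqref{eqn:taylor} on $\mathbb R^p$ with a constant $C$. For $d_\alpha(u,z)\le1$, this follows from Taylor's theorem of order $l$, and for $d_\alpha(u,z)>1$, it follows by bounding each term separately. By scaling, every $\chi_{z',s}$ satisfies \eqref{eqn:taylor} with the same constant. In a sum with disjoint supports, at most two terms contribute to $f(u)-T_z(u)$. Such a sum is also bounded by one.

(ii) For a polynomial $q$ of degree less than $l$ in each coordinate, let $c_j(q)$ be its coefficient on the B-spline $\psi_j$. By local linear independence and scaling, $|c_j(q)|$ is at most a constant times the supremum of $|q|$ over any knot cell in the support of $\psi_j$. Choose such a cell in $[0,1]^p$ and a point $z_j$ in it, and set $\theta_j=c_j(T_{z_j})$. These coefficients are bounded because $|T_z|\le2L$ on $[0,1]^p$.

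If $\psi_j(u)\ne0$, then \eqref{eqn:taylor} gives $|T_{z_j}-T_u|\lesssim\sum_mK_m^{-\alpha_m}$ on the chosen cell. The error bound follows from
\[
g(u)-f_0(u)=\sum_jc_j(T_{z_j}-T_u)\psi_j(u).
\]
Under \ref{c2}, the coefficients of $T_z$ are bounded, so the affine part $\ell_z$ of $T_z$ approximates $f_0$ within $O(K^{-2})$ at distance $O(1/K)$ from $z$. Thus $|\theta_{j'}-c_{j'}(\ell_{z_j})|\lesssim K^{-2}$ for $j'=j$ and for its neighbors. With equally spaced knots, $c_{j'}(\ell_z)$ is affine in $j'$. Each of the $O(K^p)$ second differences of $\theta$ is therefore $O(K^{-2})$.

(iii) Summing twice shows that a sequence of length $a'$ differs from the affine sequence through its first two values by at most $(a')^2$ times the norm of its second differences, in the $\ell_2$-norm. The projection $M_{I'}$ is the product of the $p$ commuting projections onto arrays that are affine in one index. Hence
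\[
\|\theta-M_{I'}\theta\|_{\ell_2(I')}^2\lesssim a^4E(I').
\]
On $I$, we have $M_I\theta-M_{I'}\theta=M_I(\theta-M_{I'}\theta)$. The maximum of a multilinear array on $I$ is $\lesssim a^{-p/2}$ times its $\ell_2$-norm, by the one-dimensional case applied to each index. These facts give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:noise}]
Write $H=\int_0^1\Gamma_s\,ds$, where $\Gamma_s$ projects onto the eigenvectors of $H$ with eigenvalue greater than $s$. By \eqref{eqn:eigen}, at most $2n$ different projections arise for each $\J$ as $(\beta,\zeta,s)$ varies. There are at most $n^{kp}$ values of $\J$. Gaussian and chi-squared tail bounds and a union bound show that, with probability $1-O(1/n)$, we have $\|\varepsilon\|^2\asymp n$ and all these projections satisfy
\[
\|\Gamma\varepsilon\|^2\lesssim\operatorname{tr}\Gamma+\log n,\qquad|v^T\Gamma\varepsilon|\lesssim\sqrt{\log n},\qquad|F_0^T(I_n-\Gamma)\varepsilon|\lesssim\|(I_n-\Gamma)F_0\|\sqrt{\log n}.
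\]
The last bound implies $2|F_0^T(I_n-\Gamma)\varepsilon|\le F_0^T(I_n-\Gamma)F_0/2+C\log n$. Integrating over $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:df}]
Draw $\theta$ from the prior with $\sigma=1$. Both $I_n-H$ and $\Sigma-H$ are positive semidefinite. Therefore, for every subspace $W\subset\mathbb R^n$,
\begin{align}\label{eqn:trace}
\df(\eta)\le\dim W+\mathbb E\min_{G\in W}\|B\theta-G\|^2.
\end{align}
Partition the index set dyadically. For a dyadic cube $I$ with parent $I'$, let $\theta_I$ equal $M_I\theta-M_{I'}\theta$ on $I$ and zero elsewhere. Then $\theta$ is the sum of all $\theta_I$ and one array that is multilinear on the whole index set.

Let $I$ have side $a$. By Lemma~\ref{lmm:approx}(iii), each entry of $\theta_I$ is a linear functional whose square is $\lesssim a^{4-p}\tilde\theta^T\tilde P\tilde\theta$. The prior precision of $\tilde\theta$ dominates $\beta\tilde P$, so the variance of this entry is $\lesssim w_a:=a^{4-p}/\beta$. The maximum of $|\theta_I|$ is attained at one of the $2^p$ corners of $I$. Hence $\mathbb E\max|\theta_I|^2\lesssim w_a$.

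Let $I^*$ be the union of the supports of the B-splines indexed by $I$. It is a cube of side $(a+l-1)/K\le la/K$. Lemma~\ref{lmm:cover}(iii), with $h=a/K$, gives
\begin{align}\label{eqn:level}
\sum_{I\text{ of side }a}\min\{1,w_aN(I^*)\}\lesssim D_n(\alpha)\max\{1,(K^{2\alpha}a^{4-p-2\alpha}/\beta)^\omega\}\le D',
\end{align}
where $D'=D_n(\alpha)\max\{1,(K^{2\alpha}/\beta)^\omega\}$. Note that $D'\gtrsim1$ by Lemma~\ref{lmm:cover}(i).

Call $I$ heavy if $w_aN(I^*)\ge1$, and light otherwise. Let $W$ be spanned by the images under $B$ of the globally multilinear arrays and of the arrays that are multilinear on one heavy cube and zero elsewhere. There are $O(\log n)$ dyadic levels, so $\dim W\lesssim D'\log n$ by \eqref{eqn:level}. At each level, the cubes $I^*$ have bounded overlap. Since the B-splines form a nonnegative partition of unity,
\[
\mathbb E\Big\|\sum_{I\text{ light, of side }a}B\theta_I\Big\|^2\lesssim\sum_{I\text{ light, of side }a}w_aN(I^*)\lesssim D'.
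\]
The triangle inequality over the levels bounds the last term of \eqref{eqn:trace} by a multiple of $D'(\log n)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach and Klein(2021)]{bach}
Bach, P. and Klein, N. (2021). Posterior concentration rates for Bayesian penalized splines. arXiv:2109.04288.

\bibitem[Birman and Solomyak(1967)]{birman}
Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317.

\bibitem[Castillo(2008)]{castillo}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2:1281--1299.

\bibitem[de Jonge and van Zanten(2012)]{dejonge}
de Jonge, R. and van Zanten, J. H. (2012). Adaptive estimation of multivariate functions using conditionally Gaussian tensor-product spline priors. \emph{Electronic Journal of Statistics}, 6:1984--2001.

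\bibitem[Eilers and Marx(1996)]{eilers}
Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. \emph{Statistical Science}, 11:89--121.

\bibitem[Ga\"iffas(2005)]{gaiffas}
Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics}, 14:1--27.

\bibitem[Gao et~al.(2020)]{gao}
Gao, C., van der Vaart, A. W., and Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{The Annals of Statistics}, 48:2848--2878.

\bibitem[Kesseb\"ohmer and Niemann(2022)]{kess}
Kesseb\"ohmer, M. and Niemann, A. (2022). Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. \emph{Journal of Functional Analysis}, 283.

\bibitem[Kneip(1994)]{kneip}
Kneip, A. (1994). Ordered linear smoothers. \emph{The Annals of Statistics}, 22:835--866.

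\bibitem[Laurent and Massart(2000)]{laurent}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{The Annals of Statistics}, 28:1302--1338.

\bibitem[Lim et~al.(2023)]{lim}
Lim, S., Pyeon, S., and Jeong, S. (2023). Penalty-induced basis exploration for Bayesian splines. arXiv:2311.13481.

\bibitem[Neykov(2023)]{neykov}
Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Transactions on Information Theory}, 69:1244--1260.

\bibitem[Pyeon et~al.(2026)]{pyeon}
Pyeon, S., Lim, S., and Jeong, S. (2026). Bayesian triangulation splines: Spatial adaptation on irregular domains. arXiv:2606.12296.

\bibitem[Rote and Tichy(1996)]{rote}
Rote, G. and Tichy, R. F. (1996). Quasi-Monte-Carlo methods and the dispersion of point sequences. \emph{Mathematical and Computer Modelling}, 23:9--23.

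\bibitem[Rousseau and Szab\'o(2017)]{rousseau}
Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{The Annals of Statistics}, 45:833--865.

\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{schmidt}
Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli}, 30.

\bibitem[Shen and Ghosal(2015)]{shen}
Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scandinavian Journal of Statistics}, 42:1194--1213.

\bibitem[Tang et~al.(2024)]{tang}
Tang, T., Wu, N., Cheng, X., and Dunson, D. (2024). Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

\bibitem[Yang and Dunson(2016)]{yang}
Yang, Y. and Dunson, D. B. (2016). Bayesian manifold regression. \emph{The Annals of Statistics}, 44:876--905.

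\end{thebibliography}
\end{document}
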